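# Exact Uniqueness and Lipschitz Nodal Prices in Electricity Markets with Pollution Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the auction of Brotcorne, Guillot, Jofré and Vera, in which an operator dispatches a lossy network under a pollution limit. We replace their sufficient conditions for a unique operator response by necessary and sufficient ones, and we show that their multiplier uniqueness theorem is false as stated. Our main theorem shows that no uniqueness hypothesis is needed to define the market: a greatest multiplier always exists, and it is a Lipschitz function of the bids. The result on prices extends to line limits or to several pollution limits, but not to both together. We deduce that the bidding game has a mixed equilibrium under efficient tie-breaking.

## 1. Introduction

In a pay-as-clear electricity market, producers are paid the Lagrange multipliers of a dispatch problem solved by the Independent System Operator (ISO). When emissions are capped, another multiplier acts as a tax. Any analysis of strategic bidding therefore needs to know whether the bids determine these multipliers, and how the multipliers move with the bids.

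Escobar and Jofré [4, 5] studied equilibria of auctions with resistance losses, including their existence. Aussel, Červinka and Marechal [1] obtain unique multipliers under assumptions on the solution that ensure the linear independence constraint qualification (LICQ). Hauswirth et al. [9] prove LICQ in optimal power flow for almost every load. Multiple prices are a recognized phenomenon, and rules for choosing among them have been proposed [6]. General sensitivity theory gives Lipschitz multipliers under LICQ and a strong second-order condition [15]. For the primal solution alone, LICQ can be weakened to the Mangasarian–Fromovitz and constant rank conditions [13].

The closest work is by Brotcorne, Guillot, Jofré and Vera [2], who combine losses, several technologies per node and a pollution limit. Their main result has two parts. Theorem 3.5 of [2] gives a unique dispatch when the bids avoid certain ties. Theorem 3.7 asserts that the multipliers are unique for all bids if the limit is not a sum of full-capacity emissions. The second statement fails on one of the networks of [2] itself (Example 6.1).

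We make three contributions.

First, we characterize uniqueness of the dispatch, of the multipliers at a given bid, and of the multipliers at all bids (Theorems 3.2–3.4).

Second, we prove our main result, Theorem 4.6. In every instance, the flows and the greatest multiplier are single-valued and Lipschitz on the whole bid space. This includes instances where LICQ and constant rank both fail, and where the least multiplier is discontinuous. Line limits or several pollution limits may be added. With one line limit and two pollution limits, there may be no continuous choice of prices at all.

Third, we show that the optimistic and pessimistic bidding problems have equal values, although the dispatch need not be unique. We deduce the existence of mixed equilibria (Theorem 5.2).

Section 2 sets up the model. Sections 3, 4 and 5 treat uniqueness, stability and equilibria. Section 6 gives the counterexamples, and Section 7 concludes.

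## 2. Electrical market model

Let $(\mathcal N,\mathcal E)$ be a connected directed graph with $N$ nodes and demands $d\ge0$, $d\neq0$. A line $e=(a,b)$ has resistance $r_e>0$, flow $f_e$ and limit $\bar f_e\in(0,\infty]$. Set $\operatorname{sgn}(b,e)=1$ and $\operatorname{sgn}(a,e)=-1$.

Each generating unit $i$ in a finite set $I$ belongs to the agent at node $n(i)$. It has a finite capacity $\bar q_i>0$, a true cost $\hat\alpha_i>0$ and a fixed pollution charge $\pi_i\ge0$. Bids $\alpha$ lie in $\mathcal A=\prod_i[\hat\alpha_i,\bar\alpha]$, and the net costs are $c=\alpha+\pi$. There are $m\geq1$ pollution limits $Zq\le L$, with $Z\ge0$. If $m=1$, we write $z$ for the row of $Z$.

Define
$$(Aq)_n=\sum_{n(i)=n}q_i,\qquad h_n(f)=d_n+\sum_{e\ni n}\Big(\frac{r_e}{2}f_e^2-\operatorname{sgn}(n,e)f_e\Big),\qquad g(q,f)=h(f)-Aq,$$
and the polyhedron
$$P=\{q:0\le q\le\bar q,\ Zq\le L\}\times\{f:|f_e|\le\bar f_e\text{ for all }e\}.$$
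The operator solves
$$\mathrm{ISO}(c):\qquad \min\{c\cdot q:\ x=(q,f)\in P,\ g(x)\le0\}.$$
The feasible set is compact, since $\sum_ng_n=\sum_nd_n+\sum_er_ef_e^2-\sum_iq_i$. As in [2], we assume Slater's condition: some $x^0=(q^0,f^0)\in P$ has $g(x^0)<0$ and $Zq^0<L$. We do not need the competitiveness condition of [2], nor distinct emission rates.

The *basic model*, which is that of [2], has $m=1$ and no line limits. Our main theorem requires only one of these restrictions:

**(H)** Either $m=1$, or $\bar f_e=\infty$ for every line.

For prices $\lambda\in\mathbb R^N_+$ and taxes $\zeta\in\mathbb R^m_+$, put
$$s_i=c_i+(Z^\top\zeta)_i-\lambda_{n(i)},\qquad \beta_e=\lambda_a(1+r_ef_e)-\lambda_b(1-r_ef_e).$$
The KKT conditions at a feasible point are
$$s_i\ge0\ \text{ if }q_i<\bar q_i,\qquad s_i\le0\ \text{ if }q_i>0,\tag{K1}$$
$$\beta_e\ge0\ \text{ if }f_e<\bar f_e,\qquad \beta_e\le0\ \text{ if }f_e>-\bar f_e,\tag{K2}$$
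$$\lambda\cdot g(x)=0,\qquad \zeta\cdot(L-Zq)=0.\tag{K3}$$
The multipliers of the bounds are the positive and negative parts of $s_i$ and $\beta_e$. We therefore call the pair $(\lambda,\zeta)$ a *multiplier*.

By convex duality, the multipliers are the dual optimal solutions. They form a nonempty closed convex set $\mathcal M(c)$, which is the same for every optimal dispatch. This set is bounded, because every multiplier satisfies
$$0\le c\cdot q^0+\lambda\cdot g(x^0)+\zeta\cdot(Zq^0-L).\tag{1}$$

## 3. Uniqueness of ISO response

We start with price positivity and flow uniqueness. Versions of both appear in [2]. We give a proof that allows line limits and does not assume $|r_ef_e|<1$ in advance.

**Proposition 3.1 (Prices and flows).** *Let $c>0$. Every multiplier has $\lambda>0$, and every optimal dispatch has $g(x)=0$. The optimal flow is unique. Its component $f_e$ is the point of $[-\bar f_e,\bar f_e]$ nearest to*
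$$\varphi_e(\lambda)=\frac{\lambda_b-\lambda_a}{r_e(\lambda_a+\lambda_b)}.$$
*In particular, $|r_ef_e|<1$.*

*Proof.* By (K2), $f_e$ minimizes
$$t\mapsto \tfrac{r_e}{2}(\lambda_a+\lambda_b)t^2+(\lambda_a-\lambda_b)t\tag{2}$$
on $[-\bar f_e,\bar f_e]$. Suppose that $W=\{n:\lambda_n=0\}$ is nonempty. Units in $W$ have $s_i>0$, so they produce nothing. By (2), a line with exactly one end in $W$ carries a positive flow out of $W$.

Hence $\sum_{n\in W}g_n$ is a sum of nonnegative demands, losses and exports. It is positive by connectedness if $W\ne\mathcal N$, and because $d\ne0$ otherwise. This contradicts feasibility.

Thus $\lambda>0$, and (K3) gives $g(x)=0$. The function (2) is then strictly convex. Since one multiplier serves all optimal dispatches, the claims on $f$ follow. ∎

For the rest of this section we work in the basic model. Fix an optimal $(q,f)$ and a multiplier $(\lambda,\zeta)$, and put
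$$T^+=\{i:s_i=0,\ q_i<\bar q_i\},\qquad T^-=\{i:s_i=0,\ q_i>0\},\qquad \rho_i=z_i/\lambda_{n(i)}.$$
A *swap* is a pair $(i,j)\in T^+\times T^-$ with $i\ne j$. It represents moving production from $j$ to $i$. It is *clean*, *neutral* or *dirty* according as $\rho_i<\rho_j$, $\rho_i=\rho_j$ or $\rho_i>\rho_j$. It is *local* if $n(i)=n(j)$.

The next three theorems are explicit forms, for this model, of the general uniqueness principles of Mangasarian [11], Kyparisis [10] and Wachsmuth [17].

**Theorem 3.2 (Exact primal uniqueness).** *The optimal dispatch is unique if and only if none of the following occurs.*

- *(P1) There is a local neutral swap.*
- *(P2) $\zeta=0$ and there is a local clean swap.*
- *(P3) $z\cdot q<L$ and there is a local dirty swap.*
- *(P4) There are a local clean swap $(i,j)$ and a local dirty swap $(k,l)\neq(j,i)$.*

*Proof.* Let $q'\ne q$ be optimal, and put $v=q'-q$. Proposition 3.1 gives $Av=0$. Applying (K1) to both solutions shows that $v_i>0$ implies $i\in T^+$, and $v_j<0$ implies $j\in T^-$.

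Matching increases with decreases at each node writes $v$ as a positive combination of vectors $\mathbf e_i-\mathbf e_j$, where $(i,j)$ is a local swap with $v_i>0>v_j$. No two of these swaps are reverses of each other.

A neutral swap among them gives (P1), and a clean one together with a dirty one gives (P4). If all are clean, then $z\cdot q'<z\cdot q\le L$, so $\zeta=0$ and (P2) holds. If all are dirty, then $z\cdot q<z\cdot q'\le L$, and (P3) holds.

Conversely, in cases (P1)–(P3) take $v=\mathbf e_i-\mathbf e_j$ for the given swap. In case (P4) take
$$v=(z_k-z_l)(\mathbf e_i-\mathbf e_j)+(z_j-z_i)(\mathbf e_k-\mathbf e_l),$$
which is nonzero and has $z\cdot v=0$. For small $t>0$, the point $(q+tv,f)$ is feasible and satisfies (K1)–(K3) with the same multiplier. ∎

*Remark.* This contains [2, Theorem 3.5]. A local swap forces $c_i-c_j=\zeta(z_j-z_i)$, so distinct net costs at each node exclude (P1)–(P3). Case (P4) requires two different pairs with the same ratio $(c_i-c_j)/(z_j-z_i)$, which the remaining hypotheses of that theorem exclude.

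**Theorem 3.3 (Exact dual uniqueness).** *The multiplier is unique if and only if all of the following hold.*

- *(D1) $T^+$ and $T^-$ are nonempty.*
- *(D2) If $z\cdot q=L$, there is a clean swap.*
- *(D3) If $\zeta>0$, there is a dirty swap.*

*Proof.* Here (K2) reads $\beta_e=0$. By connectedness, every multiplier has the form $((1+t)\lambda,\zeta+\eta)$. The admissible pairs $(t,\eta)$ form a convex polygon. Near the origin it coincides with the cone given by
$$t\le\eta\rho_i\quad(i\in T^+),\qquad t\ge\eta\rho_j\quad(j\in T^-),$$
together with $\eta=0$ if $z\cdot q<L$, and $\eta\ge0$ if $\zeta=0$. Uniqueness means that this cone is $\{0\}$.

The cone has a nonzero point with $\eta=0$ exactly when (D1) fails. Now assume (D1). A point with $\eta=1$ exists exactly when $z\cdot q=L$ and $\max_{T^-}\rho\le\min_{T^+}\rho$, that is, when (D2) fails. A point with $\eta=-1$ exists exactly when $\zeta>0$ and $\max_{T^+}\rho\le\min_{T^-}\rho$, that is, when (D3) fails. ∎

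We can now correct [2, Theorem 3.7]. Call a unit *marginal* if $0<q_i<\bar q_i$. A *critical dispatch* is a feasible point $(q,\varphi(p))$, with $p>0$ and $g(q,\varphi(p))=0$, for which one of the following holds.

- (C1) No unit is marginal.
- (C2) $z\cdot q=L$, and $z_i/p_{n(i)}$ is the same for all marginal units.

This definition does not involve the bids. For each face $B$ of the box $[0,\bar q]$, also let
$$L_B=\inf\{z\cdot q:\ q\in B,\ g(q,f)\le0\text{ for some }f\}.$$

**Theorem 3.4 (Uniqueness of multipliers for all bids).** *The multiplier is unique for every $\alpha\ge\hat\alpha$ if and only if there is no critical dispatch. For $d$ outside a Lebesgue null set independent of $L$, this holds whenever $L$ differs from the at most $3^{|I|}$ numbers $L_B$.*

*Proof.* Suppose there is no critical dispatch. By Proposition 3.1, an optimal dispatch has the form $(q,\varphi(\lambda))$ with $g=0$. It therefore has a marginal unit. Marginal units lie in $T^+\cap T^-$, so (D1) holds. If the limit is active, two marginal units have different $\rho$. They give both a clean and a dirty swap, so (D2) and (D3) hold.

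Conversely, take a critical dispatch. Set $c_i=p_{n(i)}$ for marginal units, $c_i=2p_{n(i)}$ for idle units, and $c_i=p_{n(i)}/2$ for units at capacity. After scaling $p$, we have $c-\pi\ge\hat\alpha$. Then $(p,0)$ is a multiplier, and $T^+=T^-$ is the set of marginal units. So (D1) or (D2) fails.

For the last claim, note that $h(f)-d$ does not depend on $d$. Under (C1), the equation $g=0$ expresses $d$ as a smooth function of $p$, one function for each vertex $q$ of the box. We may normalize $\sum_np_n=1$, which leaves $N-1$ parameters. These demands form a null set.

Under (C2) with a marginal unit, let $\rho\ge0$ be the common ratio, and let $B$ be the smallest face containing $q$. If $q'\in B$ and $g(q',f')\le0$, then
$$z\cdot(q'-q)=\rho\,p\cdot A(q'-q)\ge\rho\,p\cdot\big(h(f')-h(\varphi(p))\big)\ge0,$$
because $\varphi(p)$ minimizes $p\cdot h$. Hence $L=L_B$. ∎

## 4. Stability of ISO response

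We return to the general model, with critical dispatches allowed. The first step is to choose a multiplier. The lattice argument used for this is classical [3].

**Proposition 4.1 (Greatest prices).** *Assume (H) and let $c>0$. Among the price vectors occurring in $\mathcal M(c)$ there is a componentwise greatest one, $\bar\lambda(c)$. If $m=1$, then $\mathcal M(c)$ itself has a greatest element.*

*Proof.* Without line limits, (K2) places all price vectors on one positive ray, and they form a compact set.

If $m=1$, fix an optimal dispatch. The KKT conditions describe $\mathcal M(c)$ by linear inequalities in $(\lambda,\zeta)$, each with at most one positive and at most one negative coefficient. Such inequalities are preserved by componentwise maxima. So a multiplier with the largest sum of coordinates dominates all others. ∎

Let $\bar\zeta(c)$ be the lexicographically greatest $\zeta$ with $(\bar\lambda(c),\zeta)\in\mathcal M(c)$. For $m=1$, the pair $(\bar\lambda,\bar\zeta)$ is the greatest multiplier. The price vectors are the subgradients of the optimal cost with respect to $d$. Thus $\bar\lambda_n$ is the right derivative of that cost in $d_n$, the cost of additional demand (compare [7]).

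The plan is to raise every demand by $\varepsilon$. This makes all degenerate faces of $P$ infeasible, while the other faces keep a Slater margin independent of $\varepsilon$. We prove a Lipschitz bound that is uniform in $\varepsilon$, and then pass to the limit.

Call a face $F$ of $P$ *regular* if it contains a point with $g<0$. There are finitely many faces. We can therefore fix $\varepsilon_0>0$ such that $g+\varepsilon_0\mathbf 1<0$ at $x^0$ and at some point of every regular face.

Fix a compact convex set $C$ of positive cost vectors. Let $\Omega$ consist of the tuples $(c,\varepsilon,x,\lambda,\zeta)$ such that $c\in C$, $\varepsilon\in[0,\varepsilon_0]$, and $(x,\lambda,\zeta)$ is a KKT point for costs $c$ and demand $d+\varepsilon\mathbf 1$. The symbols $g$ and $h$ still refer to demand $d$.

The set $\Omega$ is closed, and it is bounded by the analogue of (1). By compactness and Proposition 3.1, there is $\lambda_*>0$ such that on $\Omega$
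$$\lambda_n\ge\lambda_*,\qquad |r_ef_e|<1,\qquad g(x)=-\varepsilon\mathbf 1.\tag{3}$$

A face $F$ of $P$ is a product, so its direction space has the form $U_q\times U_f$. Let $\Pi_q$ and $\Pi_f$ be the orthogonal projections onto these factors. For $\xi\in\mathbb R^N$, the gradient of $\xi\cdot g$ along $F$ is
$$J_F(f)\xi=\big(-\Pi_qA^\top\xi,\ \Pi_f\nabla h(f)^\top\xi\big).$$

**Proposition 4.2 (Sign property).** *Assume (H), and let $|r_ef_e|<1$ for all $e$. If $J_F(f)\xi=0$, then $J_F(f)|\xi|=0$, where the absolute value is taken componentwise.*

*Proof.* The space $U_f$ is spanned by the coordinates of the lines whose flow is not fixed on $F$. The second component of $J_F(f)\xi$ vanishes exactly when these lines satisfy
$$\xi_a(1+r_ef_e)=\xi_b(1-r_ef_e).\tag{4}$$
Both coefficients are positive, so $|\xi|$ also satisfies (4).

Without line limits, (4) holds on every line. Connectedness gives $|\xi|=\pm\xi$, and we are done.

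If $m=1$, then $U_q$ is the space of vectors supported on some set $M\subseteq I$, possibly intersected with $z^\perp$. The first component vanishes exactly when, for some scalar $\eta$,
$$\xi_{n(i)}=\eta z_i\qquad(i\in M),$$
with $\eta=0$ if there is no intersection. Since $z\ge0$, the vector $|\xi|$ satisfies the same relation with $|\eta|$. ∎

**Proposition 4.3 (Uniform injectivity).** *Assume (H). There is $\gamma>0$ such that*
$$\|J_F(f)\xi\|\ge\gamma\|\xi\|\qquad(\xi\in\mathbb R^N)$$
*whenever $F$ is regular, $(c,\varepsilon,x,\lambda,\zeta)\in\Omega$ and $x=(q,f)\in F$.*

*Proof.* Suppose that $J_F(f)\xi=0$ with $\xi\ne0$. By Proposition 4.2 we may take $\xi\ge0$. Then $\xi\cdot g$ is convex, and its gradient along $F$ vanishes at $x$. Therefore
$$\xi\cdot g(y)\ge\xi\cdot g(x)=-\varepsilon\sum_n\xi_n\qquad(y\in F).$$
This is impossible, since $F$ contains a point with $g<-\varepsilon_0\mathbf 1$. So $J_F(f)$ is injective.

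For each regular face, the tuples of $\Omega$ with $x\in F$ form a compact set. On it, $\min_{\|\xi\|=1}\|J_F(f)\xi\|$ is continuous and positive, hence bounded away from zero. Take the least of these bounds over the finitely many faces. ∎

**Proposition 4.4 (Estimates on one face).** *There is a constant $\kappa$, depending only on the instance and on $C$, with the following property. Let $(c,\varepsilon,x,\lambda,\zeta)$ and $(c',\varepsilon,x',\lambda',\zeta')$ belong to $\Omega$, with $x$ and $x'$ in the relative interior of the same face $F$. Then*
$$\|f-f'\|\le\kappa\|c-c'\|.$$
*If (H) holds and $F$ is regular, then also $\|\lambda-\lambda'\|\le\kappa\|c-c'\|$.*

*Proof.* The point $x$ minimizes $c\cdot q+\lambda\cdot g$ over $P$ and is relatively interior to $F$. Hence
$$\Pi_q(c-A^\top\lambda)=0,\qquad \Pi_f\nabla h(f)^\top\lambda=0,\tag{5}$$
and the same holds for the primed tuple.

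By (3), $A(q'-q)=h(f')-h(f)$. Since $x'-x\in U_q\times U_f$ and $h$ is quadratic, (5) gives
$$c\cdot(q'-q)=\lambda\cdot\big(h(f')-h(f)\big)=\sum_{e=(a,b)}\frac{r_e}{2}(\lambda_a+\lambda_b)(f'_e-f_e)^2.$$
Adding the symmetric identity yields
$$(c-c')\cdot(q'-q)\ge2\lambda_*\sum_er_e(f_e'-f_e)^2.\tag{6}$$

Choose a linear right inverse $G_F:A(U_q)\to U_q$ of $A$. The vector $q'-q-G_FA(q'-q)$ lies in $U_q\cap\ker A$. By (5), both $c$ and $c'$ are orthogonal to that subspace. So the left side of (6) equals
$$(c-c')\cdot G_F\big(h(f')-h(f)\big).$$
The map $h$ is Lipschitz on the bounded set of flows in (3). This expression is therefore at most a constant times $\|c-c'\|\,\|f-f'\|$, and the first estimate follows.

Subtracting the two copies of (5) gives
$$J_F(f)(\lambda-\lambda')=\Big(-\Pi_q(c-c'),\ \Pi_f\big(\nabla h(f')-\nabla h(f)\big)^\top\lambda'\Big).$$
The map $\nabla h$ is affine and $\lambda'$ is bounded on $\Omega$. By the first estimate, the right side has norm at most a constant times $\|c-c'\|$. Proposition 4.3 now gives the second estimate. None of the constants depends on $\varepsilon$, and there are finitely many faces. ∎

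To combine the faces we use a standard patching argument, in the spirit of Hager [8].

**Proposition 4.5 (Patching).** *Let $\psi$ be continuous on $C$ and $\kappa$-Lipschitz on each of finitely many sets covering $C$. Then $\psi$ is $\kappa$-Lipschitz on $C$.*

*Proof.* By continuity we may take the sets closed. Restrict to a segment in $C$, parametrized by $[0,1]$, and put $t_0=0$.

Given $t_k<1$, one of the sets contains points of $(t_k,1]$ arbitrarily close to $t_k$, and so contains $t_k$. Let $t_{k+1}$ be its largest point. No set is used twice, so the process reaches $1$. Add the Lipschitz bounds for consecutive points. ∎

**Theorem 4.6 (Lipschitz ISO response).** *Let $C$ be a compact convex set of positive cost vectors, for example $C=\mathcal A+\pi$.*

1. *The optimal flows $f$ and nodal productions $Aq$ are single-valued and Lipschitz on $C$.*
2. *Under (H), the prices $\bar\lambda$, the taxes $\bar\zeta$ and the corresponding multipliers of all bounds are Lipschitz on $C$.*

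*In particular, in the basic model the greatest multiplier is a Lipschitz function of the bids.*

*Proof.* **Flows.** The flow is unique, and its graph over $C$ is compact, so it is continuous. Cover $C$ by the sets of costs for which some optimal dispatch lies in the relative interior of a given face. Propositions 4.4 and 4.5, with $\varepsilon=0$, show that $f$ is Lipschitz. So is $Aq=h(f)$.

**Perturbed prices.** Fix $\varepsilon\in(0,\varepsilon_0]$. By (3), every face containing an optimal dispatch for demand $d+\varepsilon\mathbf 1$ is regular. Proposition 4.4, with $c=c'$ and $x=x'$, shows that the price vector $\lambda^\varepsilon(c)$ is unique. Its graph is compact, so it is continuous. By the same covering argument, $\lambda^\varepsilon$ is $\kappa$-Lipschitz on $C$, with $\kappa$ independent of $\varepsilon$.

**The limit.** Fix $c$. The dual function at demand $d$ is
$$D(\lambda,\zeta)=\inf_{|f|\le\bar f}\lambda\cdot h(f)-L\cdot\zeta-\sum_i\bar q_i\big(\lambda_{n(i)}-c_i-(Z^\top\zeta)_i\big)^+.$$
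At demand $d+\varepsilon\mathbf 1$ it is $D+\varepsilon\sum_n\lambda_n$. Comparing maximizers of the two functions gives
$$\sum_n\lambda_n^\varepsilon(c)\ge\sum_n\bar\lambda_n(c).$$
Since $\Omega$ is compact, every cluster point of $\lambda^\varepsilon(c)$ as $\varepsilon\downarrow0$ is a price vector for demand $d$. It is at most $\bar\lambda(c)$ componentwise, and its sum is at least as large. So it equals $\bar\lambda(c)$. Thus $\bar\lambda$ is a pointwise limit of $\kappa$-Lipschitz functions, and is $\kappa$-Lipschitz.

**Taxes.** Put $w=A^\top\bar\lambda(c)-c$, which is Lipschitz in $c$. The taxes compatible with $\bar\lambda(c)$ are the maximizers of $D(\bar\lambda(c),\cdot)$ over $\zeta\geq 0$. They are the $\zeta$-parts of the solutions of the linear program
$$v=\min\{L\cdot\zeta+\bar q\cdot\mu:\ Z^\top\zeta+\mu\ge w,\ \zeta\ge0,\ \mu\ge0\}.$$
Consequently $\bar\zeta_k$ is the maximum of $\zeta_k$ under these constraints together with
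$$L\cdot\zeta+\bar q\cdot\mu\le v,\qquad \zeta_l\ge\bar\zeta_l\quad(l<k).$$

All these programs have finite values, and only their right-hand sides depend on $c$. By linear programming duality, such a value is a maximum or minimum of finitely many linear functions of the right-hand side. By induction, $v,\bar\zeta_1,\dots,\bar\zeta_m$ are Lipschitz in $c$.

Finally, $s_i$ and $\beta_e$ are Lipschitz, and so are their positive and negative parts. ∎

## 5. Market equilibria

Assume (H), and let the market settle at $(\bar\lambda,\bar\zeta)$. This agrees with [2] whenever the multiplier is unique. Let $S(\alpha)$ be the set of optimal productions; its graph is compact. For $q\in S(\alpha)$, agent $n$ earns
$$u_n(\alpha,q)=\sum_{n(i)=n}\big(\bar\lambda_n-\pi_i-(Z^\top\bar\zeta)_i-\hat\alpha_i\big)q_i.$$
Write $\alpha_n$ and $q_n$ for that agent's subvectors. By (K1),
$$u_n(\alpha,q)=R_n(\alpha)+(\alpha_n-\hat\alpha_n)\cdot q_n,\qquad R_n=\sum_{n(i)=n}\bar q_i\max(-s_i,0).\tag{7}$$
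The function $R_n$ is Lipschitz by Theorem 4.6.

The *optimistic* payoff $u_n^+(\alpha)$ and the *pessimistic* payoff $u_n^-(\alpha)$ are the maximum and minimum of (7) over $S(\alpha)$. They are bounded, and respectively upper and lower semicontinuous. For $\delta\in(0,1]$, define the shaded bid $\alpha^\delta=\alpha-\delta(\alpha-\hat\alpha)$.

**Proposition 5.1 (Optimistic and pessimistic values).** *There is a constant $K$ such that, for all $n$, $\alpha$ and $\delta$,*
$$u_n^-(\alpha_n^\delta,\alpha_{-n})\ge u_n^+(\alpha)-K\delta.$$
*Hence the optimistic and pessimistic bidding problems have the same supremum against any pure or mixed rival bids.*

*Proof.* Take $q\in S(\alpha)$ and $q'\in S(\alpha_n^\delta,\alpha_{-n})$. Adding their optimality inequalities gives
$$(\alpha_n-\hat\alpha_n)\cdot q_n'\ge(\alpha_n-\hat\alpha_n)\cdot q_n.$$
After shading, the second term of (7) is therefore at least $1-\delta$ times its former value, which is bounded. The first term changes by $O(\delta)$, uniformly in $\alpha$. ∎

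A *tie-breaking rule* is a Borel selection of $S$. Call it *efficient* if it minimizes the true cost $(\hat\alpha+\pi)\cdot q$ over $S(\alpha)$. Equivalently, it maximizes $(\alpha-\hat\alpha)\cdot q$, and so maximizes the sum of the payoffs. Such rules exist by the measurable maximum theorem. Simon and Zame [16] showed how to obtain equilibria when the sharing rule is part of the solution. Here both the prices and the rule are fixed in advance.

We use the following result of Reny [14, Section 5] and Monteiro and Page [12]. A game with compact metric strategy sets and bounded Borel payoffs $U_n$ has a mixed equilibrium if $\sum_nU_n$ is upper semicontinuous and the game is *uniformly payoff secure*. The latter means that for all $n$, $\alpha_n$ and $\eta>0$ there is $\alpha_n'$ such that every $\alpha_{-n}$ has a neighborhood on which $U_n(\alpha_n',\cdot)\ge U_n(\alpha_n,\alpha_{-n})-\eta$.

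**Theorem 5.2 (Existence of equilibria).** *Assume (H).*

1. *Every efficient rule admits a mixed Nash equilibrium $\sigma$.*
2. *For $\sigma$-almost every bid, the selected dispatch gives all agents their optimistic payoffs. Moreover, $\sigma$ is an equilibrium for the payoffs $u_n^+$.*
3. *For each $\eta>0$, there is one mixed profile that is an $\eta$-equilibrium under every tie-breaking rule.*

*Proof.* (1) Let $U_n$ be the payoffs under the rule. Their sum is $\max_{q\in S(\alpha)}\sum_nu_n(\alpha,q)$, which is upper semicontinuous. For uniform payoff security, take $\alpha_n'=\alpha_n^\delta$ with $K\delta<\eta$. Then apply Proposition 5.1 and the lower semicontinuity of $u_n^-$.

(2) Let $v_n=\int U_n\,d\sigma$. For any bid $b$ of agent $n$, the deviation $b^\delta$ earns at most $v_n$. Proposition 5.1, with $\delta\downarrow0$, gives
$$\int u_n^+(b,\alpha_{-n})\,d\sigma_{-n}\le v_n.\tag{8}$$
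Integrate in $b$ against $\sigma_n$. Since $U_n\le u_n^+$, the two agree almost surely. Then (8) is the equilibrium condition for the payoffs $u_n^+$.

(3) Let $\sigma^\delta$ be the law of $\alpha^\delta$ under $\sigma$. Fix a bid $\alpha$ at which $U_n=u_n^+$ for all $n$. If $q^\delta\in S(\alpha^\delta)$, adding optimality inequalities gives
$$(\alpha-\hat\alpha)\cdot q^\delta\ge\max_{q\in S(\alpha)}(\alpha-\hat\alpha)\cdot q.$$
So every cluster point $q$ of $q^\delta$ as $\delta\downarrow0$ is an efficient point of $S(\alpha)$. It satisfies $\sum_nu_n(\alpha,q)=\sum_nu_n^+(\alpha)$, and equality must hold term by term. Hence $u_n^-(\alpha^\delta)\to u_n^+(\alpha)$. Dominated convergence gives
$$\int u_n^-\,d\sigma^\delta\to v_n.$$

Next let $\delta_k\to0$ and $b_k\to b$. Upper semicontinuity, the reverse Fatou lemma and (8) give
$$\limsup_k\int u_n^+(b_k,\cdot)\,d\sigma_{-n}^{\delta_k}\le v_n.$$
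The bid sets are compact. So for small $\delta$, no optimistic deviation payoff exceeds the pessimistic payoff of $\sigma^\delta$ by more than $\eta$. Every rule gives payoffs between $u_n^-$ and $u_n^+$, which proves (3). ∎

## 6. Problem instances

### 6.1. Multiple prices on a two-node network

**Example 6.1.** Take the network in Figure 2 of [2]. It has two nodes with demand $10$ each, joined by a line with $r=1/40$. Each node has two units of capacity $30$, which we call gas and coal. Gas has cost $3/2$ and emission rate $1$. Coal has cost $1$ and emission rate $2$. Let $\pi=0$ and $L=40$.

The standing assumptions of [2] hold. Every sum of full-capacity emissions is a multiple of $30$, so the hypothesis of [2, Theorem 3.7] holds too. Yet at truthful bids each node produces $10$ from coal, the flow is zero, and
$$\mathcal M(c)=\{(\lambda,\zeta):\ \lambda_1=\lambda_2=1+2\zeta,\ 0\le\zeta\le\tfrac12\}.$$
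The proof in [2] treats a sum of terms $\lambda_a\lambda_b/(\lambda_a+\lambda_b)$ as strictly concave, but these terms are linear along rays.

The gradients of the active constraints are dependent at $f=0$ and independent at nearby $f\ne0$. So LICQ and constant rank both fail.

At these bids, *every continuous selection must choose the greatest multiplier*. To see this, raise the coal bid at node 2 by a small $t>0$, and suppose that some multiplier has $\zeta<\frac12-t$. The pollution limit keeps both coal units below capacity, so they have $s_i\ge0$. Both gas units then have $s_i>0$ and are idle.

Emissions equal $2(20+rf^2)\le40$, which forces $f=0$ and $\lambda_1=\lambda_2$. But both coal units are marginal, so $\lambda_2-\lambda_1=t$, a contradiction. Thus every multiplier has $\zeta\ge\frac12-t$. In particular, the least multiplier is discontinuous at $t=0$.

Uniqueness can also fail on an open set of bids. Reduce the coal capacities to $10$ and take $L=45$, which again satisfies the hypothesis of [2]. Suppose both coal bids are below both gas bids. Then any common price between the larger coal bid and the smaller gas bid is a multiplier, with $\zeta=0$.

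### 6.2. Two pollution limits and one line limit

**Example 6.2.** Take the path $1\to2\to3\to4$, with $r=1/5$ on each line and $d=(3,\,0.9,\,2.9,\,2)$. Only the middle line has a limit, equal to $1$. Unit $0$ is at node 1 and has capacity $1$. For $k=1,\dots,4$, unit $k$ is at node $k$ and has capacity $10$. The pollution limits are
$$2q_0+q_1+q_2\le6,\qquad q_0+q_3+q_4\le5.$$
A Slater point is $q=(0.5,2.6,2.1,2.1,2.1)$, $f=(0,1,0)$.

For small $t>0$, put $\ell=rt^2$ and $\theta=(1+rt)/(1-rt)$. Consider the following two families.

| | First family | Second family |
|---|---|---|
| $c$ | $(1,\,2,\,3\theta-1,\,10,\,10)$ | $(1,\,2,\,2,\,10,\,11\theta-1)$ |
| $q$ | $(1-\ell,\,2+t+\frac{3\ell}2,\,2-t+\frac\ell2,\,2,\,2)$ | $(1-\ell,\,2+\ell,\,2,\,2+t+\frac\ell2,\,2-t+\frac\ell2)$ |
| $f$ | $(t,1,0)$ | $(0,1,t)$ |
| $\lambda$ | $(3,\,3\theta,\,10,\,10)$ | $(2,\,2,\,11,\,11\theta)$ |
| $\zeta$ | $(1,0)$ | $(0,1)$ |
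| $Zq$ | $(6,\,5-\ell)$ | $(6-\ell,\,5)$ |

In both columns $g=0$ and $s=0$. Also $\beta_e=0$ on the outer lines and $\beta_e<0$ on the middle line. So both are KKT points.

Units 0 and 1 are marginal, so every multiplier satisfies
$$\lambda_1=1+2\zeta_1+\zeta_2=2+\zeta_1.$$
In the first family the second limit is slack, which forces $\lambda_1=3$. In the second family the first limit is slack, which forces $\lambda_1=2$. Both cost vectors tend to $(1,2,2,10,10)$ as $t\downarrow0$. Hence no continuous price selection exists, and (H) cannot be dropped from Theorem 4.6.

### 6.3. Midpoint tie-breaking

The rule of [2] selects the average of the vertices of $S(\alpha)$. Under that rule, exact equilibria can fail to exist.

**Example 6.3.** In the first network of Example 6.1, set $L=100$ and $\bar\alpha=1.1$, and lower the true cost of gas to $1.05$. Let $x,y\in[1,1.1]$ be the lowest bids of an agent and of its rival. The KKT conditions hold with prices $x$ and $y$, zero tax, and output
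$$Q(x,y)=10+20t^2-40t,\qquad t=\frac{x-y}{x+y},$$
for the agent. Indeed, $|t|\le1/21$ gives $8<Q<12$, so no capacity or pollution limit binds. The multiplier is unique by Theorem 3.3.

We have $|\partial_xQ|<21$, so $(x-1)Q(x,y)$ is strictly increasing in $x$. The agent earns
$$(x-1)Q(x,y)-0.05\,q_{\rm gas}.$$
This is always strictly less than $0.1\,Q(1.1,y)$. For $x<1.1$ that follows from monotonicity. For $x=1.1$ the agent's two bids tie, and the rule assigns half of the output to gas.

Bidding $1.1$ for gas and $1.1-\delta$ for coal approaches the bound as $\delta\downarrow0$, uniformly in $y$. So the agent has no best response to any mixed strategy, and there is no mixed equilibrium.

## 7. Conclusions and Future Work

Uniqueness of the ISO response in the model of [2] is decided exactly by the swap criteria of Section 3. When it fails, settling at the greatest multiplier still gives prices and taxes that are Lipschitz in the bids. This is enough to equate optimistic and pessimistic values and to obtain mixed equilibria.

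We have not addressed the existence of pure equilibria. Our Lipschitz constant comes from a compactness argument, and an explicit bound in terms of the network data would be useful for computation.
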